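# Two Samples Suffice to Estimate Ising Interactions under Arbitrary Unknown Fields, at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating the interaction matrix of an Ising model from very few samples is a basic problem in learning from dependent data. Known guarantees for general classes of matrices need two conditions. The external field must be known or of low complexity, and the rows of the matrix must have bounded $\ell_1$ norm, which excludes dense spin glasses. We remove both conditions. We observe two independent configurations of a model in which every site has its own unknown base measure on $[-1,1]$, and we minimize a convex loss from which these measures cancel. For every class of matrices of bounded operator norm, the squared error in a weighted Frobenius norm is bounded by the metric entropy of the class alone. The weights discount frozen sites and cannot be dropped in general. For matrices with bounded row sums, the rate matches a lower bound that holds without any nuisance parameter. With one sample, the problem has no solution. Our main tool is that a fixed power of the pseudo-likelihood ratio has expectation at most one in every Ising model of bounded operator norm. This inequality needs no mixing condition, and it also extends the one-sample theory with known fields to spin glasses.

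## 1 Introduction

Ising models describe dependent binary outcomes in social networks, spatial statistics and neuroscience. They have two kinds of parameters. The interaction matrix records how sites affect each other, and the external field records the inclination of each site on its own. The interactions are usually the object of interest. They are hard to isolate, because two neighbors may agree through mutual influence or through similar inclinations (Shalizi and Thomas, 2011). In addition, a large network can often be observed only a few times.

The theory of estimation from few samples is built on the pseudo-likelihood of Besag (1975), and it has two main branches. Chatterjee (2007a) assumes only a bounded operator norm, which covers the Sherrington–Kirkpatrick (SK) and Hopfield models at every temperature, but estimates a single scalar. Dagan et al. (2021) estimate a matrix from an arbitrary class, with squared Frobenius error of the order of its metric entropy, but require bounded row sums. Both treat the field as known.

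Kandiros et al. (2021) allow an unknown field, at the price of its entropy. An unrestricted field on $n$ sites has entropy at least of order $n$, while the squared Frobenius norm of the whole interaction matrix is $O(n)$. Bounds of this type therefore say nothing when the number of samples is bounded.

This leaves two questions. Can interactions be estimated from a bounded number of samples when nothing is known about the field? Does the entropy bound survive at low temperature when only the operator norm is bounded? We answer both affirmatively.

- **Two samples suffice.** For any class of matrices of bounded operator norm, two samples give a weighted squared error of the order of the entropy of the class (Theorem 7). The fields are arbitrary. More generally, each site may have an arbitrary unknown base measure on $[-1,1]$.
- **Spin glasses are covered.** For example, the inverse temperature of the SK model is estimated at rate $n^{-1/2}$ under arbitrary unknown bounded fields (Corollary 8). For known fields we obtain the entropy bound from one sample (Corollary 5).
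- **The result is sharp in three respects.** One sample is not enough, the weights cannot be removed (Proposition 2), and the rate cannot be improved in general, even without a nuisance parameter (Theorem 9).

There are two obstacles. First, the number of nuisance parameters is proportional to the number of observed values, as in the problem of Neyman and Scott (1948). We eliminate them by conditioning on the unordered pair of values at each site.

Second, the conditional model is an Ising model that may be at low temperature, with local fields as large as $\sqrt n$. It need not satisfy any dimension-free concentration inequality, and the curvature of the loss is random and may nearly vanish at many sites. We handle this with an exponential inequality that normalizes the pseudo-likelihood ratio by the conditional variances in the observed sample (Theorem 4).

**Notations.** We write $[n]=\{1,\dots,n\}$. For a matrix $A$, the operator and Frobenius norms are $\|A\|$ and $\|A\|_F$, and the width is $\|A\|_\infty=\max_i\sum_j|A_{ij}|$. For vectors, $\|\cdot\|$ is the Euclidean norm. For $w\in[0,1]^n$ we define the seminorm
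$$\|A\|_w^2=\sum_{i,j}w_iw_jA_{ij}^2 .$$
For $M\ge1$, let $\mathcal M(M,\alpha)$ be the set of symmetric $n\times n$ matrices with zero diagonal, operator norm at most $M$, and entries at most $\alpha$ in absolute value. A *constant* is a number at most $(2Me^{\alpha})^{C_0}$ with $C_0$ absolute, and a *small constant* is the reciprocal of a constant that is at least one. The symbols $\lesssim$ and $O(\cdot)$ hide constants. Finally, $p_x(s)=e^{sx}/(2\cosh x)$ is the law on $\{\pm1\}$ with mean $\tanh x$ and variance $v(x)=1-\tanh^2x$.

**Structure of the paper.** Section 2 states the problem and reviews earlier work. Section 3 constructs the estimator, Section 4 gives its guarantees, and Section 5 concludes. The main proofs are in Section 6, and supporting lemmas are in the appendices.

## 2 Preliminaries and related work

### 2.1 Problem formulation

Let $J$ be symmetric with zero diagonal, and let $\rho=(\rho_1,\dots,\rho_n)$ be probability measures on $[-1,1]$. We consider the model
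$$P_{J,\rho}(dx)\propto\exp\big(\tfrac12x^\top Jx\big)\prod_{i=1}^n\rho_i(dx_i).\tag{1}$$
The Ising model with field $h\in\mathbb R^n$ is the case $\rho_i=p_{h_i}$. We write $\omega_i$ for the variance of $\rho_i$.

We observe $m\ge1$ independent pairs $(X^t,X'^t)$. The two members of pair $t$ are independent draws from $P_{J^\star,\rho^t}$. The matrix $J^\star$ belongs to a known class $\mathcal J$. The base measures $\rho_i^t$ are unknown and may vary freely with $i$ and $t$. The goal is to estimate $J^\star$.

The main case is $m=1$. A larger sample from one model is handled by splitting it into pairs. We omit $t$ when discussing a single pair.

### 2.2 Applications and related work

In a study of peer effects, $J^\star$ may be an unknown combination of several known networks, while $\rho_i$ absorbs all stable traits of individual $i$. In an experiment with two replicates per subject, $\rho^t$ absorbs any confounder that acts on the single-site terms and stays fixed between the replicates.

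One-sample estimation of a scalar was studied by Chatterjee (2007a) and Bhattacharya and Mukherjee (2018). Ghosal and Mukherjee (2020) added an unknown constant field, and Chen, Sen and Wu (2024) treated this two-parameter problem for spin glasses. Daskalakis, Dikkala and Panageas (2019) and Kandiros et al. (2021) modeled the field through covariates. The entropy bound of Dagan et al. (2021) is the closest result to ours. Its proof conditions on subsets of sites to reach Dobrushin's regime, which requires bounded width. The SK model has width of order $\sqrt n$.

With many samples from one model, Klivans and Meka (2017) learn models of bounded width. Gaitonde and Mossel (2024) learn the SK model at high temperature, and Chandrasekaran and Klivans (2025) do so at every temperature by using the randomness of the couplings. Daskalakis, Kandiros and Yao (2025) analyze pseudo-likelihood under a bounded operator norm together with a modified log-Sobolev inequality. They obtain guarantees in total variation, which we do not address. Our inequality assumes neither random couplings nor a functional inequality.

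The construction of our loss is classical. Conditioning on order statistics to remove a base measure goes back to Kalbfleisch (1978) and Liang and Qin (2000). It was used in high dimensions by Ning, Zhao and Liu (2017) and Na et al. (2020). Tan et al. (2016) applied it node by node to graphical models with replicates, and our loss is a joint version of theirs. Their theory concerns sparse graphs and a growing number of independent subjects. The passage to the sum and difference of two spin configurations is due to Percus (1975). Our contribution is the analysis, which applies to a single pair.

## 3 Methodology

Set $U=(X+X')/2$, $S=(X-X')/2$ and $A=\mathrm{diag}(|S_1|,\dots,|S_n|)$. Let $\sigma_i$ be the sign of $S_i$, chosen by a fair coin if $S_i=0$. Thus $(U,A)$ records the unordered pair of values at every site, and $\sigma$ records their order.

**Lemma 1.** *If $X,X'$ are independent with law $P_{J,\rho}$, then given $(U,A)$, the vector $\sigma$ follows the Ising model with interaction matrix $2AJA$ and zero field.*

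*Proof.* Each $\rho_i\otimes\rho_i$ is invariant under exchange of its coordinates. So under the product of these measures, $\sigma$ is uniform given $(U,A)$. The density of $(X,X')$ with respect to this product is proportional to $\exp(U^\top JU+S^\top JS)$, and $S=A\sigma$. ∎

The negative log pseudo-likelihood of this conditional model is
$$\mathcal L(J)=\sum_{t=1}^m\sum_{i=1}^n\log\Big(1+\exp\big(-4S^t_i(JS^t)_i\big)\Big).\tag{2}$$
Our estimator is any $\hat J\in\mathcal J$ with $\mathcal L(\hat J)\le\inf_{\mathcal J}\mathcal L+1$.

### 3.1 Minimizing the Loss

The loss is convex. Since $\|S^t\|^2\le n$, it satisfies
$$|\mathcal L(J)-\mathcal L(J')|\le4mn\|J-J'\|.\tag{3}$$
If $\mathcal J\subseteq\mathcal M(M,\alpha)$ is convex and admits efficient projections, projected gradient descent therefore finds $\hat J$ in time polynomial in $m$, $n$ and $M$.

### 3.2 Identifiability

Two examples show what can be asked of any estimator.

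**Proposition 2.** *The following hold for Ising models with $\max_i|h_i|\le1$.*

*(a) For even $n$, there is $J$ with $\|J\|_\infty\le1$ and $\|J\|_F^2\ge n/4$ such that every test between $J$ and $0$, based on one sample with unknown field, has worst-case error probability at least $1/2$.*

*(b) For large $n$, there are $J,J'\in\mathcal M(2,1)$ with $\|J-J'\|_F^2\ge\sqrt n-2$ and a common field for which the two models are within $e^{-n^{1/5}}$ in total variation.*

Part (a) shows that a second sample is needed. Part (b) arises because interactions of bounded operator norm can freeze a group of sites, which makes the couplings inside the group invisible. The error must therefore discount frozen sites.

Let $f=J^\star X$ and $f'=J^\star X'$, and define
$$\tilde w_i=S_i^2\,v\big(S_i(f_i-f_i')\big),\qquad w_i=\mathbb E[\tilde w_i\mid X_{-i},X'_{-i}].\tag{4}$$
Here $\tilde w_i$ is the variance of $S_i$ given $(U,A,\sigma_{-i})$. For Ising models,
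$$w_i=\big[2\cosh(h_i+f_i)\cosh(h_i+f_i')\cosh(f_i-f_i')\big]^{-1}.$$
In general, the conditional law of $X_i$ has density at least $e^{-2|f_i|}$ with respect to $\rho_i$. Since $v(x)\ge e^{-2|x|}$, we get
$$w_i\ge\tfrac12\,\omega_i\exp\big(-4|f_i|-4|f_i'|\big).\tag{5}$$

## 4 Theoretical analysis

We first state the exponential inequality for a general Ising model. We then apply it to the conditional model of Lemma 1, derive the error bounds, and give a lower bound.

### 4.1 Assumptions

**Assumption 3.** $J^\star\in\mathcal J\subseteq\mathcal M(M,\alpha)$.

One may always take $\alpha=M$, so this is only a bound on the operator norm. It is implied by a bound on the width. Nothing is assumed about the base measures.

Let $N$ be the smallest size of a $1/(mn)$-net of $\mathcal J$ in operator norm, with centers in $\mathcal J$. For $\delta\in(0,1)$, put
$$\mathcal E=\log(eN/\delta).$$
If $\mathcal J$ lies in a subspace of dimension $k$, then $\log N\le k\log(3Mmn)$.

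### 4.2 An Exponential Inequality for the Pseudo-Likelihood

A likelihood ratio has expectation one. The next theorem says that a fixed power of the pseudo-likelihood ratio behaves similarly, with a margin equal to the weighted distance between the matrices.

**Theorem 4.** *There are small constants $\lambda,c$ with the following property. Let $K,K'\in\mathcal M(M,\alpha)$ and $h,h'\in\mathbb R^n$. Let $\sigma$ follow the Ising model with parameters $(K,h)$, and set $\theta=h+K\sigma$ and $\theta'=h'+K'\sigma$. Define*
$$W=\sum_i\log\frac{p_{\theta'_i}(\sigma_i)}{p_{\theta_i}(\sigma_i)},\qquad V=\|K'-K\|_{v(\theta)}^2 ,$$
*where $v$ acts entrywise. Then*
$$\mathbb E\exp\{\lambda(W+cV)\}\le1 .$$

For bounded entries, $1/\lambda$ and $1/c$ are polynomial in $M$. A first consequence concerns a single sample.

**Corollary 5.** *Let $\mathcal P\subseteq\mathcal M(M,\alpha)\times\mathbb R^n$ contain the true parameters $(K,h)$. Suppose it has a $1/n$-net of size $N$, with centers in $\mathcal P$, for the norm $\|K\|+\max_i|h_i|$. With probability at least $1-\delta$, every maximizer $(\hat K,\hat h)$ of the pseudo-likelihood over $\mathcal P$ satisfies*
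$$\|\hat K-K\|^2_{v(\theta)}\lesssim\log(eN/\delta).$$

*Proof.* By Markov's inequality and a union bound, $W+cV\le\lambda^{-1}\log(N/\delta)$ at all points of the net, with probability at least $1-\delta$. The maximizer has $W\ge0$. Moving it to the nearest point of the net changes $W$ by at most $2$ and $\sqrt V$ by at most $1$. ∎

When the width and the field are bounded, $v(\theta_i)$ is bounded below, and we recover the entropy rate of Dagan et al. (2021). To our knowledge, no bound of this kind was known under an operator norm condition alone, even for zero field.

### 4.3 Estimation Error

Applied to the conditional model, Theorem 4 produces the weights $\tilde w$, which vanish wherever the two samples agree. The next lemma replaces them by $w$.

**Lemma 6.** *There are small constants $\lambda,c$ such that, for $J,J^\star\in\mathcal M(M,\alpha)$ and all base measures,*
$$\mathbb E\exp\big\{\lambda\big(c\|J-J^\star\|_w^2-\|J-J^\star\|^2_{\tilde w}\big)\big\}\le1 .$$

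**Theorem 7 (Main result).** *Under Assumption 3, for all base measures and all $m\ge1$, with probability at least $1-\delta$,*
$$\sum_{t=1}^m\|\hat J-J^\star\|_{w^t}^2\lesssim\mathcal E .$$

*Proof.* Fix $J\in\mathcal J$, put $\Delta=J-J^\star$, and first take $m=1$. Given $(U,A)$, apply Theorem 4 with zero fields, $K=2AJ^\star A$ and $K'=2AJA$. Both matrices lie in $\mathcal M(2M,2\alpha)$. We have $W=\mathcal L(J^\star)-\mathcal L(J)$ and $V=4\|\Delta\|_{\tilde w}^2$. Together with Lemma 6, this gives small constants with
$$\mathbb E e^{\lambda_1(W+c_1\|\Delta\|^2_{\tilde w})}\le1,\qquad \mathbb Ee^{\lambda_2(c_2\|\Delta\|_w^2-\|\Delta\|_{\tilde w}^2)}\le1 .$$
By Jensen's inequality, both bounds persist when $\lambda_1$ and $\lambda_2$ are decreased. Put $\lambda=\frac12\min(\lambda_1,\lambda_2)$ and $c=c_1c_2$, and use the two bounds with $2\lambda$ and $2\lambda c_1$. The Cauchy–Schwarz inequality then proves the case $m=1$ of
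$$\mathbb E\exp\Big\{\lambda\Big(\mathcal L(J^\star)-\mathcal L(J)+c\sum_t\|J-J^\star\|^2_{w^t}\Big)\Big\}\le1 .\tag{6}$$
The general case follows from independence of the pairs.

By a union bound, with probability at least $1-\delta$, every $J$ in the net satisfies
$$c\sum_t\|J-J^\star\|^2_{w^t}\le\mathcal L(J)-\mathcal L(J^\star)+\lambda^{-1}\log(N/\delta).$$
Take the point $J$ nearest to $\hat J$. By (3), $\mathcal L(J)-\mathcal L(J^\star)\le5$. Also $\sum_t\|J-\hat J\|_{w^t}^2\le mn\|J-\hat J\|^2\le1$. The triangle inequality completes the proof. ∎

In the usual models, the random weights can be replaced by deterministic ones.

**Corollary 8.** *Under Assumption 3, each of the following holds with probability at least $1-\delta$.*

*(Case 1) If $\|J^\star\|_\infty\le\beta$, then*
$$\sum_t\|\hat J-J^\star\|^2_{\omega^t}\lesssim e^{16\beta}\mathcal E .$$

*(Case 2) Let $a,\omega_0>0$. Suppose $\|\Delta\|_F^2\ge an\|\Delta\|^2$ for all differences $\Delta$ of elements of $\mathcal J$, and in each pair at most $an/8$ sites have $\omega_i^t<\omega_0$. Then*
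$$\|\hat J-J^\star\|_F^2\lesssim\omega_0^{-2}e^{64M/\sqrt a}\,\mathcal E/m .$$
*If $\mathcal J$ is a line segment, $\mathcal E$ can be replaced by $\log(e/\delta)$.*

*(Case 3) Suppose $J^\star=J^0+\Xi$, where $J^0$ is fixed with $\|J^0\|_\infty\le\beta$ and $\beta>0$. Suppose the entries $(\Xi_{ij})_{i<j}$ are independent, with $\mathbb Ee^{s\Xi_{ij}}\le e^{s^2\varsigma_{ij}^2/2}$ for all real $s$ and $\max_i\sum_j\varsigma_{ij}^2\le\beta^2$. Then the bound of Case 1 holds with $\beta$ replaced by*
$$\beta'=2\beta+4\beta^2+3\beta\sqrt{\log(8mn/\delta)}.$$
*Here the probability includes $\Xi$, and the claim is made on the event that Assumption 3 holds. The class may depend on $\Xi$, but the base measures may not.*

Consider two samples from an Ising model with bounded but otherwise arbitrary fields. For a $k$-dimensional class of bounded width, Case 1 gives squared Frobenius error of order $k\log n$. This is the rate that Dagan et al. (2021) obtain with a known field.

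For the SK model, let $\mathcal J$ be a segment of multiples of a known Gaussian coupling matrix. With high probability, this class satisfies Case 2 with $a=1/10$. The inverse temperature is then estimated at rate $n^{-1/2}$, even if the bounded fields are chosen after seeing the couplings. Case 3 covers arbitrary classes containing an SK matrix, at the cost of a factor $(mn)^{o(1)}$ for fixed $\beta$ and $\delta$.

### 4.4 A Matching Lower Bound

Fix any base measures $\rho$, with means $\bar x$ and variances $\omega$, and define
$$Q_J(dx)\propto\exp\big(\tfrac12(x-\bar x)^\top J(x-\bar x)\big)\prod_i\rho_i(dx_i).$$
This is a submodel of (1) with no nuisance parameter. Its base measures are known functions of $J$, and they equal $\rho$ when $\bar x=0$. Their variances are within a factor $e^{2\|J\|_\infty}$ of $\omega$.

**Theorem 9.** *There are absolute $\beta_0,c_0>0$ with the following property. Let $\mathcal J$ be a finite set of at least 16 symmetric matrices with zero diagonal. Suppose each has $\|J\|_\infty\le\beta_0$ and $\|J\|_\omega^2\le c_0\log|\mathcal J|/m$. Then every procedure that knows $\rho$ and sees $2m$ samples from $Q_J$ misidentifies some $J\in\mathcal J$ with probability at least $1/2$.*

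For example, take a subspace of dimension $k\ge4$ on which $\|\cdot\|_\omega$ is a norm. Its ball of radius $R=(c_0k\log2/m)^{1/2}$ contains $2^k$ points at mutual distance at least $R/2$. If the ball consists of matrices of width at most $\beta_0$, every estimator incurs squared error of order at least $k/m$.

Case 1 of Corollary 8 is therefore sharp up to a constant on this finite class, and up to a logarithm on the ball. This holds for every choice of $\rho$, including unbounded fields. Dagan et al. (2021) prove a lower bound of the same kind for zero field.

## 5 Conclusion

We showed that a second sample removes the cost of arbitrary unknown fields in the estimation of Ising interactions, and that entropy bounds for pseudo-likelihood need only a bounded operator norm. Both results hold at every temperature.

Some questions remain. For subspaces of dimension greater than one, our bound carries a logarithmic factor that the lower bound does not. We also require independent replicates with exactly the same base measures. Dependent replicates, slowly drifting fields and interactions of higher order are not covered.

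## 6 Technical Proofs

Both exponential inequalities rest on one observation. If $F$ is bounded and $\nu\propto e^F\mu$, then
$$\log\mathbb E_\mu e^F=\mathbb E_\nu F-\mathrm{KL}(\nu\|\mu)\le\mathbb E_\nu F .\tag{7}$$
It thus suffices to show that $\mathbb E_\nu F\le0$. Estimating such a tilted mean through single-site conditional laws follows the method of Chatterjee (2007b).

### 6.1 Proof of Theorem 4

Let $\mu$ be the law of $\sigma$, and put
$$D=K'-K,\quad d=\theta'-\theta,\quad v_i=v(\theta_i),\quad r_i=\sigma_i-\tanh\theta_i,\quad z=Dr,\quad s_i=\sum_jv_jD_{ij}^2 .$$
Then $V=\sum_iv_is_i$ and $s_i\le4M^2$.

Let $\sigma^j$ be $\sigma$ with coordinate $j$ flipped, and define
$$\partial_jG(\sigma)=\frac{G(\sigma^j)-G(\sigma)}{-2\sigma_j}.$$
The flip changes $\theta_i$ by $-2\sigma_jK_{ij}$ and $d_i$ by $-2\sigma_jD_{ij}$. In particular, $\theta_i$ and $d_i$ do not depend on $\sigma_i$. We will often use the following fact:

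> (S) A matrix with entries $O(K_{ij}^2+D_{ij}^2)$ has absolute row and column sums $O(1)$, and hence operator norm $O(1)$.

For real $x,y$, let
$$g(x,y)=\tanh(x+y)-\tanh x,\qquad B(x,y)=y\,g(x,y)\ge0 .$$
We bound the log-ratios from below by averaging the two laws, a standard device in the analysis of maximum likelihood (Birgé and Massart, 1993). With $p=p_{\theta_i}$ and $p'=p_{\theta'_i}$, define
$$\ell_i=\log\frac{p+p'}{2p},\qquad\tau_i=\frac{p'-p}{2(p+p')},\qquad T_i=\mathbb E_{p}\big(e^{\ell_i/2}-1\big)^2 .$$
Outside expectations over $p$, the functions $\ell_i$ and $\tau_i$ are evaluated at $\sigma_i$. Concavity of the logarithm gives $\bar W:=\sum_i\ell_i\ge W/2$.

Let $\nu$ be any law of full support on $\{\pm1\}^n$. Under $\nu$, the law of $\sigma_i$ given $\sigma_{-i}$ is $p_{\theta_i+\xi_i}$, where $\xi_i=\partial_i\log(\nu/\mu)$. Set $I_i=B(\theta_i,\xi_i)$ and
$$\mathcal I=\mathbb E_\nu\sum_iI_i,\qquad\mathcal T=\mathbb E_\nu\sum_iT_i,\qquad\mathcal V=\mathbb E_\nu V .$$

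**Step 1. Bounds valid for every $\nu$.** Lemma 15(a) and Lemma 12 give, for a constant $C_1\ge1$,
$$\mathbb E_\nu\bar W\le2\mathcal I-\mathcal T,\qquad\mathcal V\le C_1(\mathcal T+\mathcal I).\tag{8}$$
We also have
$$\mathbb E_\nu\|\tau\|^2\lesssim\mathcal T+\mathcal I,\qquad\mathbb E_\nu\sum_ir_i^2s_i\lesssim\mathcal V+\mathcal I .\tag{9}$$
The first bound follows from Lemma 14(e) and Lemma 15(c). For the second, flipping $\sigma_i$ changes $s_i$ by at most a constant factor, by Lemma 14(a). We may thus replace $s_i$ by its maximum over $\sigma_i$. Lemma 14(e), applied to $r_i^2/4$, gives $\mathbb E_\nu[r_i^2\mid\sigma_{-i}]\le e^2v_i+4I_i$, and the bound follows.

**Step 2. The tilted measure.** Let $c=1/(4C_1)$, $F=\lambda(\bar W+cV)$ and $\nu\propto e^F\mu$. Then $\xi_k=\partial_kF$.

Lemma 16, with $\varphi_i(x,x')=v(x)$ and $Q_{ij}=D_{ij}^2$, gives $\sum_k(\partial_kV)^2\lesssim V$. Combining this with Lemma 13, we can write
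$$\xi_k=\lambda\big(\partial_k\ell_k+\tfrac12z_k+q_k+\epsilon_k\big),\qquad\|q\|^2\lesssim\|\tau\|^2+V,\qquad\epsilon_k^2\lesssim\sum_iD_{ik}^2r_i^2\lesssim1 .$$
Take $\lambda\le1/8$ small enough that $4\lambda|\epsilon_k|\le1$ and that Lemma 11 applies with $\kappa=2\lambda$. By Lemma 14(b,d),
$$I_k\le B(\theta_k,4\lambda\partial_k\ell_k)+B(\theta_k,2\lambda z_k)+16\lambda^2q_k^2+16e^2\lambda^2v_k\epsilon_k^2 .$$
Sum over $k$ and take expectations. Lemma 15(b) bounds the first term and Lemma 11 bounds the second. The last two are bounded by (9), since $\sum_kv_k\epsilon_k^2\lesssim\sum_ir_i^2s_i$. Using (8) as well, we obtain
$$\mathcal I\lesssim\lambda^2(\mathcal T+\mathcal V)+\lambda\mathcal I\lesssim\lambda^2\mathcal T+\lambda\mathcal I .$$
The hidden constants do not depend on $\lambda$. So a small constant $\lambda$ ensures $\mathcal I\le\mathcal T/4$.

**Step 3. Conclusion.** By (8),
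$$\mathbb E_\nu F\le\lambda\big(\tfrac12-1+\tfrac5{16}\big)\mathcal T\le0 .$$
Hence $\mathbb E_\mu e^F\le1$ by (7). Since $F\ge\frac\lambda2(W+cV)$, the theorem holds with $\lambda/2$ and $c$. ∎

### 6.2 Proof of Lemma 6

Let $Q_{ij}=(J-J^\star)_{ij}^2$. This matrix has zero diagonal and row sums at most $4M^2$. Put $G=w^\top Qw$, $\tilde G=\tilde w^\top Q\tilde w$ and $F=\lambda(cG-\tilde G)$, with $0<c\le1$. Let $Z_i=(X_i,X_i')$, and let $\nu$ be the law of $Z$ tilted by $e^F$.

**Step 1. Regularity of the weights.** Let $\Lambda_i$ be the log moment generating function of $\rho_i$, so that $|\Lambda_i'|,|\Lambda_i''|\le1$. With $s=(x-x')/2$,
$$w_i=\iint s^2v\big(s(f_i-f_i')\big)\,e^{f_ix+f_i'x'-\Lambda_i(f_i)-\Lambda_i(f_i')}\rho_i(dx)\rho_i(dx').$$
For $s\ne0$, the logarithm of the integrand has first and second partial derivatives in $(f_i,f_i')$ bounded by $4$. Thus $w_i$, as a function of $(f_i,f'_i)$, satisfies the hypothesis of Lemma 16. So does $\tilde w_i$ for fixed $S_i$.

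**Step 2. Few sites are strongly tilted.** A change of $Z_k$ shifts $(f_i,f_i')$ by $J^\star_{ik}b$ for some $b\in[-2,2]^2$. It also changes $S_k$, which alters $\tilde G$ by at most $8M^2$. By Lemma 16, it changes $F$ by at most $\lambda(8M^2+q_k)$, where $\|q\|^2\lesssim G+\tilde G$ at the starting configuration.

Let $E_k$ be the event that the oscillation of $F$ in $Z_k$ exceeds $1$. This event depends only on $Z_{-k}$. If $\lambda\le1/(32M^2)$, it forces $4\lambda q_k>1$. Therefore
$$\sum_k\nu(E_k)\lesssim\lambda^2\,\mathbb E_\nu(G+\tilde G).\tag{10}$$

**Step 3. Replacing the weights.** Outside $E_k$, we have $\mathbb E_\nu[\tilde w_k\mid Z_{-k}]\ge w_k/e$. Let $y$ be either $w$ or $\tilde w$. Then $(Qy)_k\le4M^2$. Since $Q_{kk}=0$, a change of $Z_k$ alters $(Qy)_k$ by at most a constant factor. Replacing $(Qy)_k$ by its minimum over $Z_k$ gives
$$\mathbb E_\nu[w_k(Qy)_k]\lesssim\mathbb E_\nu[\tilde w_k(Qy)_k]+\nu(E_k).$$
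Sum over $k$, first with $y=w$ and then with $y=\tilde w$. By symmetry of $Q$ and (10),
$$\mathbb E_\nu G\le C\,\mathbb E_\nu\tilde G+C\lambda^2\,\mathbb E_\nu(G+\tilde G)$$
for a constant $C\ge1$ that does not depend on $\lambda$ or $c$. If $C\lambda^2\le1/2$, then $\mathbb E_\nu G\le3C\,\mathbb E_\nu\tilde G$. The choice $c=1/(3C)$ gives $\mathbb E_\nu F\le0$, and (7) applies. ∎

### 6.3 Proof of Corollary 8

**Case 1.** We have $|f_i|,|f_i'|\le\beta$. Apply (5) and Theorem 7.

**Case 2.** Since $\|f\|^2\le M^2n$, at most $an/16$ sites have $|f_i|>4M/\sqrt a$. The same holds for $f'$. By (5), all but $an/4$ sites satisfy $w_i\ge\frac12\omega_0e^{-32M/\sqrt a}$.

The rows and columns of the exceptional sites contribute at most $\frac{an}2\|\Delta\|^2\le\frac12\|\Delta\|_F^2$ to $\|\Delta\|_F^2$. So in every pair,
$$\|\Delta\|_w^2\ge\tfrac18\omega_0^2e^{-64M/\sqrt a}\|\Delta\|_F^2 ,\tag{11}$$
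and Theorem 7 gives the first claim.

Now let $\mathcal J$ be a segment, and suppose $\|\hat J-J^\star\|_F>R$. By convexity, some $J\in\mathcal J$ at Frobenius distance exactly $R$ from $J^\star$ has $\mathcal L(J)\le\mathcal L(J^\star)+1$. There are at most two points at this distance. Take $R^2$ to be a large constant times $\omega_0^{-2}e^{64M/\sqrt a}\log(e/\delta)/m$. By (6) and (11), each point has the stated property with probability at most $\delta/2$.

**Case 3.** We bound the local fields by a cavity argument. Chandrasekaran and Klivans (2025) use a related bound.

Let $\langle\cdot\rangle$ denote expectation in the model with site $i$ deleted, which does not depend on row $i$ of $\Xi$. Relative to that model, $X_{-i}$ has density proportional to $\int e^{xf_i}\rho_i(dx)\in[e^{-|f_i|},e^{|f_i|}]$. For $s\ge2$, the inequalities of Jensen and Hölder give
$$\mathbb E\big[e^{s|f_i|}\mid\Xi\big]\le\big\langle e^{(s+1)|f_i|}\big\rangle\big\langle e^{|f_i|}\big\rangle\le\big\langle e^{2s|f_i|}\big\rangle .$$
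Averaging over row $i$ yields $\mathbb Ee^{s|f_i|}\le2\exp(2s\beta+2s^2\beta^2)$.

Take $L=\log(8mn/\delta)$ and $s=2+\sqrt L/\beta$. Markov's inequality gives $\mathbb P(|f_i|>\beta')\le2e^{-L}$. So all $2mn$ local fields are at most $\beta'$ in absolute value with probability at least $1-\delta/2$. Now use (5), and apply Theorem 7 conditionally on $\Xi$ with $\delta/2$. ∎

### 6.4 Proof of Theorem 9

Take $\beta_0=e^{-2}/2$. Under $Q_J$, put $Y=X-\bar x$ and $y=JY$, so that $|y_i|\le1$. Given $X_{-i}$, the law of $X_i$ is $\rho_i$ tilted by $e^{y_ix}$. Any tilt with parameter in $[-1,1]$ has density at most $e^2$, and hence variance at most $e^2\omega_i$. Consequently $u_i=\mathbb E[Y_i\mid X_{-i}]$ is an $e^2\omega_i$-Lipschitz function of $y_i$ that vanishes at zero.

The normalizing constant of $Q_J$ is at least one, by Jensen's inequality. With $\Gamma=\sum_i\omega_i\mathbb Ey_i^2$, we obtain
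$$\mathrm{KL}(Q_J\|Q_0)\le\tfrac12\mathbb E[Y^\top JY]=\tfrac12\sum_i\mathbb E[y_iu_i]\le\tfrac{e^2}2\Gamma .$$

Let $r=Y-u$. Then $\mathbb Er_j^2\le e^2\omega_j$. For $j\ne k$, the Lipschitz bound gives
$$|\mathbb E[r_jr_k]|=\big|\mathbb E\,\mathrm{Cov}(X_j,u_k\mid X_{-j})\big|\le e^4\omega_j\omega_k|J_{jk}| .$$
The matrix $(|J_{jk}|)$ has operator norm at most $\beta_0$, and $\omega_j\le1$. Hence $\mathbb E(Jr)_i^2\le2e^2\sum_j\omega_jJ_{ij}^2$. Since $y=Jr+Ju$,
$$\Gamma\le4e^2\|J\|_\omega^2+2\beta_0^2\,\mathbb E\|u\|^2\le4e^2\|J\|^2_\omega+\tfrac12\Gamma .$$
It follows that $\mathrm{KL}(Q_J\|Q_0)\le4e^4\|J\|_\omega^2$. Fano's inequality bounds the error probability below by $1-8e^4c_0-\frac14$. Take $c_0=e^{-4}/32$. ∎

### 6.5 Proof of Proposition 2

(a) Let $J$ put weight $\vartheta$ on the edges of a perfect matching, where $\tanh\vartheta=\tanh^2(1)$. Then $\vartheta\in(\frac12,1)$. With zero field, the matched pairs are independent, each with law $\frac14(1+x_ix_j\tanh\vartheta)$.

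The same law results from taking no interactions and drawing $h_i=h_j$ uniformly from $\{\pm1\}$, independently for each matched pair. So the model with matrix $J$ is a mixture of models with matrix $0$, which proves the claim.

(b) Let $k=2\lfloor\sqrt n/2\rfloor$. Take a group of $n-k$ sites with field $1$ and a group of $k$ sites with field $0$. Let $J$ put weight $(nk)^{-1/2}$ on all edges between the groups. Let $J'$ add a perfect matching of weight $1$ inside the second group.

In both models, given the second group, the spins of the first group are independent with local fields at least $1/2$. By Hoeffding's inequality, their sum is at least $n/4$ except with probability $e^{-\Omega(n)}$. In that case all local fields in the second group are at least $n^{1/4}/4-1$.

Hence, for large $n$, the second group is identically $+1$ except with probability $e^{-n^{1/5}}$. Conditionally on this event, the two models coincide. ∎

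## Appendix A. Complementary Lemmas

We use the notation of Section 6.1, with $\nu$ an arbitrary law of full support. The first lemma is a discrete integration by parts.

**Lemma 10.** *Let $y:\{\pm1\}^n\to\mathbb R^n$. Suppose that at every $\sigma$, the matrix $(\partial_jy_i)$ has entries at most $1$ in absolute value, and rows and columns of norm at most $2M$. Put $g_i=g(\theta_i,y_i)$ and $\mathcal B=\mathbb E_\nu\sum_iB(\theta_i,y_i)$. Then there are functions $c_{ij}(\sigma)$ with $1\lesssim c_{ij}\lesssim1$ such that*
$$\Big|\mathbb E_\nu\sum_ig_iz_i-\mathbb E_\nu\sum_{i,j}c_{ij}v_iv_jD_{ij}\,\partial_jy_i\Big|\lesssim\sqrt{\mathcal B\mathcal V}+\mathcal B+\mathcal I .$$

*Proof.* Write $B_i=B(\theta_i,y_i)$ and $u_j=g(\theta_j,\xi_j)$. Given $\sigma_{-j}$, the variable $r_j$ has mean $u_j$ and variance $v(\theta_j+\xi_j)$, and $g_i$ is affine in $\sigma_j$ with slope $\partial_jg_i$. Hence
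$$\mathbb E_\nu\sum_ig_iz_i=\mathbb E_\nu\sum_{i,j}g_iD_{ij}u_j+\mathbb E_\nu\sum_{i,j}D_{ij}\,v(\theta_j+\xi_j)\,\partial_jg_i .$$
The first term is $O(\mathcal B+\mathcal I)$, because $\|D\|\le2M$, $g_i^2\le B_i$ and $u_j^2\le I_j$.

To compute $\partial_jg_i$, change first $\theta_i$ and then $y_i$. Lemma 14(a) gives
$$\partial_jg_i=c'_{ij}\,v(\theta_i+y_i)\,\partial_jy_i+O(|K_{ij}||g_i|),\qquad1\lesssim c'_{ij}\lesssim1 .$$
We now simplify the second term in three steps.

1. By Lemma 14(c), replace $v(\theta_j+\xi_j)$ by $v_j$ times a factor in $[e^{-2},e^2]$. The error is $O(\mathcal I)$, since the column bounds give $\sum_i|D_{ij}||\partial_jg_i|\lesssim1$.
2. Remove the term $O(|K_{ij}||g_i|)$. By Cauchy–Schwarz in $j$, the error is $O(\mathbb E_\nu\sum_i|g_i|\sqrt{s_i})$. By Lemma 14(b) and $s_i\lesssim1$, this is $O(\sqrt{\mathcal B\mathcal V}+\mathcal B)$.
3. By Lemma 14(c), replace $v(\theta_i+y_i)$ by $v_i$ times a factor in $[e^{-2},e^2]$. The error is $O(\mathcal B)$, since the row bounds give $\sum_j|D_{ij}||\partial_jy_i|\lesssim1$.

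What remains has the stated form. ∎

**Lemma 11.** *There is a small constant $\kappa_0$ such that, for $0<\kappa\le\kappa_0$,*
$$\mathbb E_\nu\sum_iB(\theta_i,\kappa z_i)\lesssim\kappa^2\mathcal V+\kappa\mathcal I .$$

*Proof.* By Lemma 14(a), $\partial_j\tanh\theta_k=v_kR_{kj}$ with $R_{kj}=K_{kj}+O(K_{kj}^2)$. Fact (S) gives $\|R\|\lesssim1$.

The matrix $(\partial_jz_i)$ equals $D-D\,\mathrm{diag}(v)R$, so its operator norm is $O(1)$. Thus Lemma 10 applies to $y=\kappa z$ for small $\kappa$. Moreover,
$$\sum_jv_j(\partial_jz_i)^2\le2s_i+2\|R\|^2\sum_kD_{ik}^2v_k^2\lesssim s_i .$$
By Cauchy–Schwarz, the double sum in Lemma 10 is $O(\kappa V)$. Also $\mathbb E_\nu\sum_ig_iz_i=\mathcal B/\kappa$. So for a constant $C$,
$$\mathcal B/\kappa\le C\big(\kappa\mathcal V+\sqrt{\mathcal B\mathcal V}+\mathcal B+\mathcal I\big).$$
Use $C\sqrt{\mathcal B\mathcal V}\le\mathcal B/(4\kappa)+C^2\kappa\mathcal V$, take $\kappa\le1/(4C)$, and rearrange. ∎

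**Lemma 12.** $\mathcal V\lesssim\mathcal T+\mathcal I$.

*Proof.* Let $y_i=\tanh d_i$. Then $|\partial_jy_i|\le\min(1,|D_{ij}|)$, so Lemma 10 applies. By Lemma 14(b) and Lemma 15(d),
$$\mathcal B\le e^2\,\mathbb E_\nu\sum_iv_iy_i^2\lesssim\mathcal T .$$
Lemma 14(a) gives $D_{ij}\partial_jy_i\gtrsim D_{ij}^2(1-y_i^2)$. The double sum in Lemma 10 is therefore at least a small constant times
$$\sum_iv_is_i(1-y_i^2)\ge V-4M^2\sum_iv_iy_i^2 .$$
On the other hand, Lemma 14(d) gives $\kappa g_iz_i\le B(\theta_i,y_i)+B(\theta_i,\kappa z_i)$. Combining these bounds with Lemmas 10 and 11, for $0<\kappa\le\kappa_0$,
$$\mathcal V\lesssim\mathcal T/\kappa+\kappa\mathcal V+\sqrt{\mathcal T\mathcal V}+\mathcal I\lesssim\mathcal T/\kappa+\kappa\mathcal V+\mathcal I .$$
Choose $\kappa$ to be a sufficiently small constant. ∎

**Lemma 13.** *At every $\sigma$, we have $\partial_k\bar W=\partial_k\ell_k+\frac12z_k+q_k+\epsilon_k$, where $\|q\|\lesssim\|\tau\|$ and $\epsilon_k^2\lesssim\sum_iD_{ik}^2r_i^2$.*

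*Proof.* Fix $i\neq k$. Put $\gamma_i=g(\theta_i,d_i)$ and
$$L(x,y)=\sigma_iy-\log\cosh(x+y)+\log\cosh x .$$
The partial derivatives of $L$ are $-g(x,y)$ and $\sigma_i-\tanh(x+y)$. We have $\ell_i=\psi(L(\theta_i,d_i))$, where $\psi(u)=\log\frac{1+e^u}2$. At this point $\psi'=\frac12+\tau_i$, and $0\le\psi''\le\frac14$ everywhere.

Flipping $\sigma_k$ adds $a=-2\sigma_kK_{ik}$ to $\theta_i$ and $b=-2\sigma_kD_{ik}$ to $d_i$. By Lemma 14(a), the first change adds $-a\gamma_i+O(a^2|\gamma_i|)$ to $L$. The second then adds
$$b(r_i-\gamma_i)+O\big(|b|(|a|+|b|)\,v(\theta_i+d_i)\big).$$
Here $v(\theta_i+d_i)\le v_i+2|\gamma_i|$ and $v_i\le2|r_i|$. Also $|\gamma_i|\le8|\tau_i|$ by Lemma 15(c). So the total change of $L$ is $br_i-(a+b)\gamma_i+O(H_{ik})$, where
$$H_{ik}=(K_{ik}^2+D_{ik}^2)|\tau_i|+|D_{ik}|(|K_{ik}|+|D_{ik}|)|r_i| .$$
The square of this change is also $O(H_{ik})$. Taylor's formula for $\psi$ gives
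$$\partial_k\ell_i=\tfrac12D_{ki}r_i+D_{ki}\tau_ir_i-K'_{ki}\big(\tfrac12+\tau_i\big)\gamma_i+O(H_{ik}).$$

Sum over $i\ne k$. The first term gives $z_k/2$. As vectors indexed by $k$, the next two have norm $O(\|\tau\|)$. By (S), so does the contribution of the first part of $H_{ik}$. These three vectors form $q$. By Cauchy–Schwarz, the second part of $H_{ik}$ sums to $O\big((\sum_iD_{ik}^2r_i^2)^{1/2}\big)$, which gives $\epsilon_k$. ∎

## Appendix B. Auxiliary Results

**Lemma 14.** *For real $x,y,a$, write $g=g(x,y)$ and $B=B(x,y)$.*

*(a) We have $e^{-2|y|}\le v(x+y)/v(x)\le e^{2|y|}$ and $|v(x+y)-v(x)|\le2|g|$. Also $|g(x+a,y)-g|\le(e^{2|a|}-1)|g|$.*

*(b) We have $g^2\le B\le y^2$ and $|g|\le e\sqrt{v(x)B}+B$. If $|y|\le1$, then $B\le e^2v(x)y^2$.*

*(c) There is $c\in[e^{-2},e^2]$ with $|v(x+y)-c\,v(x)|\le2B$.*

*(d) We have $ag\le B+B(x,a)$, and $B(x,y_1+\dots+y_4)\le\sum_lB(x,4y_l)$ for all real $y_1,\dots,y_4$.*

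*(e) We have $\mathrm{KL}(p_{x+y}\|p_x)\le B$. For $\phi:\{\pm1\}\to[0,1]$, also $\mathbb E_{p_{x+y}}\phi\le e^2\,\mathbb E_{p_x}\phi+B$.*

*Proof.* Part (a) follows from $|v'|\le2v$ and $g=\int_0^yv(x+s)\,ds$.

We always have $|g|\le|y|$. If $|y|\le1$, then $|g|\le e^2v(x)|y|$, and if $|y|>1$, then $|g|\le B$. These bounds give (b). Together with (a) they give (c), where we take $c=1$ if $|y|>1$.

For the first claim of (d), we may assume that $a$ and $y$ have the same sign. Then $ag\le B$ if $|a|\le|y|$, and $ag\le B(x,a)$ otherwise. For the second claim, $B(x,\cdot)$ increases away from zero, and $\sum_ly_l$ lies between the smallest and largest of the numbers $4y_l$.

For (e), $B$ is the sum of the two Kullback–Leibler divergences between $p_x$ and $p_{x+y}$. If $|y|\le1$, then $p_{x+y}\le e^2p_x$. Otherwise their total variation distance is $|g|/2\le B$. ∎

**Lemma 15.** *Let $p=p_x$ and $p'=p_{x+d}$. Define $\ell,\tau,T$ from them as in Section 6.1, and put $\partial\ell=(\ell(1)-\ell(-1))/2$. With absolute implied constants:*

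*(a) $\mathbb E_{p_{x+y}}\ell\le2B(x,y)-T$ for all $y$.*

*(b) $B(x,t\,\partial\ell)\lesssim t^2T$ for $0\le t\le1/2$.*

*(c) $\mathbb E_p\tau^2\lesssim T$, and $|g(x,d)|\le8|\tau(s)|$ for $s=\pm1$.*

*(d) $v(x)\tanh^2d\lesssim T$.*

*Proof.* (a) Since $\mathbb E_pe^\ell=1$, we have $\mathbb E_pe^{\ell/2}=1-T/2$. The Gibbs variational inequality gives
$$\tfrac12\mathbb E_{p_{x+y}}\ell\le\mathrm{KL}(p_{x+y}\|p)+\log(1-T/2)\le B(x,y)-T/2 .$$

(b) Let $\pi_u=p_{x+u\partial\ell}$, which is proportional to $pe^{u\ell}$. Then
$$B(x,t\,\partial\ell)=t\int_0^t\mathrm{Var}_{\pi_u}(\ell)\,du .$$
Since $\ell\ge-\log2$, for $0\le u\le1/2$ we have $\pi_u\le\sqrt2\,pe^{u\ell}$ and $\ell^2e^{u\ell}\lesssim(e^{\ell/2}-1)^2$. Hence $\mathbb E_{\pi_u}\ell^2\lesssim T$.

(c) We have $|\tau|=\frac12|1-e^{-\ell}|\le|\ell|$, and $\mathbb E_p\ell^2\lesssim T$ by the case $u=0$ above. Also $|g(x,d)|=2|p'(s)-p(s)|\le8|\tau(s)|$.

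(d) With $\bar p=(p+p')/2$, we have $T=\sum_s(\sqrt{\bar p(s)}-\sqrt{p(s)})^2$. This increases as $d$ moves away from zero, so it suffices to show $T\gtrsim v(x)d^2$ for $|d|\le1$. At the less likely value $s$, we have
$$p(s)\le v(x)/2,\qquad\bar p(s)\le e^2p(s),\qquad|\bar p(s)-p(s)|\ge e^{-2}v(x)|d|/4 .$$
The term for this $s$ gives the claim. ∎

**Lemma 16.** *Let $K\in\mathcal M(M,\alpha)$, and let $Q$ be symmetric and entrywise nonnegative, with row sums at most $4M^2$. Let $\varphi_i:\mathbb R^2\to[0,1]$ be smooth, with all partial derivatives of order one and two at most $20\varphi_i$ in absolute value. For $t_1,\dots,t_n\in\mathbb R^2$, put*
$$G=\sum_{i,j}Q_{ij}\varphi_i(t_i)\varphi_j(t_j).$$
*Let $q_k$ be the largest absolute change of $G$ when every $t_i$ is shifted by $K_{ik}b$, for a common $b\in[-2,2]^2$. Then $\|q\|^2\lesssim G$. Moreover, such a shift changes each $\varphi_i(t_i)$ by at most a constant factor.*

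*Proof.* Each $\varphi_i$ is either positive or identically zero, and we discard those that vanish. The shift multiplies $\varphi_i(t_i)$ by a factor $1+\eta_i$, where $|\log(1+\eta_i)|\le80\alpha$ and
$$\eta_i=K_{ik}\,b^\top\nabla\log\varphi_i(t_i)+O(K_{ik}^2).$$
Let $G_i=\varphi_i(t_i)\sum_jQ_{ij}\varphi_j(t_j)$, so that $G=\sum_iG_i$ and $G_i\le4M^2$. Since $2|\eta_i\eta_j|\le\eta_i^2+\eta_j^2$, the change of $G$ differs from $2\sum_i\eta_iG_i$ by at most $\sum_i\eta_i^2G_i$.

Let $(\zeta_i^1,\zeta_i^2)=G_i\nabla\log\varphi_i(t_i)$. Then
$$q_k\lesssim|(K\zeta^1)_k|+|(K\zeta^2)_k|+\sum_iK_{ik}^2G_i .$$
The matrices $K$ and $(K_{ik}^2)$ have operator norms at most $M$ and $M^2$. Hence $\|q\|^2\lesssim\sum_iG_i^2\lesssim G$. ∎
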